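# The Exact Price of Non-convexity in Generalized Rate Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a polynomial-time algorithm can train a linear classifier for a non-convex function of classification rates, averaged over many groups. For convex functions, the three-player game of Narasimhan, Cotter and Gupta finds a classifier whose true performance matches the best hinge-surrogate performance. For every continuous monotone metric, we give a formula for the smallest additive loss with which this guarantee can be met, assuming P ≠ NP. Without an intercept, the loss vanishes exactly when the metric is convex. An intercept absorbs a factor of two of non-convexity, and no more. We also find the optimal guarantee for a basic sum of ratios. If some model has surrogate F-measure $s$ on average and at least $\tau$ in every group, then one linear program gives a true average F-measure of $2\tau/(2\tau+1-s)$, and any constant improvement is NP-hard.

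## 1 Introduction

A classifier that serves many groups is often judged by computing a non-linear metric in each group and averaging the results. The average F-measure is a common example [14]. Training for such goals is difficult for two reasons: the rates are discontinuous in the model, and the metric may be non-convex in the rates.

Narasimhan, Cotter and Gupta (2019) [17] address the first difficulty with a game between players who control the model, slack variables and Lagrange multipliers. For convex monotone metrics, the *true* metric of their output is nearly as small as the *surrogate* metric of any comparator. For sums of ratios, they observe that the game may have a duality gap, and they offer two heuristics. This leaves open whether a better algorithm could carry the guarantee beyond convex metrics.

In this paper, we answer that question for linear models and hinge surrogates, the setting of their experiments. We show that their game, with a randomized intercept, is optimal in the worst case among polynomial-time algorithms, even for non-convex metrics. Some non-convex metrics can be handled with no loss, and we identify them exactly. For the average F-measure, the guarantee is attainable precisely when the comparator is promised to reach half of its average in every group.

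### 1.1 Related work

A single ratio of rates can be optimized with cost-sensitive learning [20] or with surrogates [18]. Linear and convex constraints are treated in [5, 17, 19]. For a constant number of groups, an oracle suffices for arbitrary Lipschitz metrics [1]. Sum-of-ratios programs are NP-hard to solve exactly [9], but have approximation schemes when the number of ratios is fixed [6]. Pedramfar et al. (2026) [21] prove strong inapproximability for averages of quasi-convex losses. These hardness results score the algorithm and the comparator by the same function. Here the comparator pays the larger hinge rates, and this changes which metrics are tractable.

For the error rate, competing with the best halfspace is NP-hard [8, 11], and it remains hard against large-margin comparators [7]. Ben-David et al. (2012) [3] show that the hinge is essentially the best convex surrogate. Gopalan et al. (2026) [10] characterize optimal rounding factors between pairs of losses. These works concern losses that decompose over examples, whereas our hardness comes from the non-linearity applied within each group.

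Our techniques are closest to those of Khot and Saket [16], Guruswami et al. [12] and Briët et al. [4]. From them we take smooth Label Cover, the restriction of weights to a subspace, and the use of the Berry–Esseen theorem. The new ingredient is a family of groups on which the hinge rates of a planted model follow any prescribed distribution. Matching a relaxation gap by a hardness result follows the example of Raghavendra [22]. The factor of two gained by a random threshold is well known [15, 24], as is the fact that Lagrangian relaxation convexifies a separable objective [2].

## 2 Problem Setup and Contributions

**Notations.** We write $(x)_+=\max\{x,0\}$. Vector inequalities are coordinatewise, and *monotone* means non-decreasing in each argument. For a continuous function $b$ on a box, its convex envelope $\operatorname{conv}b(z)$ is the infimum of $\mathbf E\,b(Z)$ over finitely supported random points $Z$ of the box with mean $z$.

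An instance has $M$ groups, and $\mathbf E_m$ denotes the uniform average over them. Group $m$ has $K$ distributions $D^m_1,\dots,D^m_K$ on $\mathbb Q^d\times\{\pm1\}$, each given as a finite list with rational weights. The number $K$ is fixed, while $M$ and $d$ may grow.

A model $\theta=(w,w_0)$ predicts $+1$ when $f_\theta(x)=\langle w,x\rangle+w_0\ge0$, and $-1$ otherwise. We study two model classes, indexed by a constant $c$:

- $c=1$: models without an intercept, so that $w_0=0$;
- $c=2$: models with a free intercept.

The true and surrogate rates are
$$
R^m_k(\theta)=\mathbf P_{D^m_k}\big(\theta\text{ misclassifies }(X,Y)\big),
\qquad
\tilde R^m_k(\theta)=\mathbf E_{D^m_k}\big(1-Yf_\theta(X)\big)_+ .
$$
We collect them in vectors $R^m(\theta)\le\tilde R^m(\theta)$. Flipping labels turns these error rates into the accuracy rates of [17].

A stochastic model $\mu$ is a distribution over models, with rates $R^m(\mu)=\mathbf E_{\theta\sim\mu}R^m(\theta)$. A polynomial-time algorithm must output an explicit finite mixture. Our lower bounds also apply to randomized algorithms if NP ≠ RP.

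### 2.1 Averaged Rate Metrics as Objective

Let $\psi:[0,1]^K\to\mathbb R$ be continuous and monotone. The first problem is
$$
\min_\mu\ \mathbf E_m\,\psi(R^m(\mu)).\tag{P1}
$$
Put $\mathcal C=[0,c/2]^K$, and call $\theta$ *admissible* if $\tilde R^m(\theta)\in\mathcal C$ for all $m$. With an intercept, this says that the surrogate rates lie in the domain of $\psi$, as in [17]. Without one, it says that they certify error rates of at most $1/2$.

**Definition 1.** Let $b:\mathcal C\to\mathbb R$ be continuous. An algorithm has *excess $e$ against the benchmark $b$* if, on every instance, its output $\mu$ satisfies
$$
\mathbf E_m\,\psi(R^m(\mu))\ \le\ \mathbf E_m\,b(\tilde R^m(\theta))+e
\qquad\text{for all admissible }\theta .
$$

Theorem 2 of [17] is a guarantee of this form, with $b=\psi$ convex and $e\to0$. By allowing any $b$, we also cover multiplicative and other relaxed guarantees.

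### 2.2 Averaged Rate Metrics as Constraints

Given continuous monotone functions $\phi^1,\dots,\phi^J$ and rational budgets $\gamma_j$, the second problem is
$$
\min_\mu\ \mathbf E_m\,\psi(R^m(\mu))
\quad\text{s.t.}\quad
\mathbf E_m\,\phi^j(R^m(\mu))\le\gamma_j\quad\forall j\in[J].\tag{P2}
$$
We call $\theta$ *surrogate-feasible* if it is admissible and satisfies these constraints with $\tilde R^m(\theta)$ in place of $R^m(\mu)$.

### 2.3 Our Contributions

- We show that the three-player game loses at most an explicit quantity $\Gamma$ on a non-convex metric (Theorem 1).
- We construct hard instances with any prescribed distribution of surrogate rates (Theorem 2). They show that $\Gamma$ is optimal for objectives and for constraints (Theorems 3 and 4).
- We find the optimal guarantee for the average F-measure and Jaccard index (Theorem 5).

*Table 1: Optimal polynomial-time guarantees, up to any fixed $\epsilon>0$. In the last two rows, the comparator has surrogate F-measure $s$ on average and at least $\tau$ in every group.*

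| Goal | No intercept | Intercept |
|---|---|---|
| Excess against $b=\psi$ | $\sup_{z\in\mathcal C}\{\psi(z)-\operatorname{conv}\psi(z)\}$ | $\sup_{z\in\mathcal C}\{\psi(z/2)-\operatorname{conv}\psi(z)\}$ |
| Loss in F-measure, worst $s$ | $(1-\sqrt\tau)^2$ | $(1-\sqrt{2\tau})_+^2$ |
| F-measure attained, each $s$ | not determined here | $2\tau/(2\tau+1-s)$ |

## 3 Non-convex Rate Metric Objective

### 3.1 The Convexification Gap

Given a model $\theta$, define a stochastic model $\mu_\theta$ as follows. If $c=1$, it is $\theta$ itself. If $c=2$, it adds a uniform draw from $[-1,1]$ to the intercept. On a finite instance, this is equivalent to a mixture of polynomially many thresholds.

**Lemma 1.** *For every $\theta$ and $m$, we have $R^m(\mu_\theta)\le\tilde R^m(\theta)/c$.*

*Proof.* The case $c=1$ is immediate. For $c=2$, an example $(x,y)$ is misclassified with probability $\min\{1,(1-yf_\theta(x))_+/2\}$. ∎

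Our results are stated in terms of
$$
\Gamma(\psi,b)=\sup_{z\in\mathcal C}\big\{\psi(z/c)-\operatorname{conv}b(z)\big\}
=\sup_Z\big\{\psi(\mathbf EZ/c)-\mathbf E\,b(Z)\big\},\tag{1}
$$
where $Z$ ranges over finitely supported random points of $\mathcal C$. Thus $\Gamma(\psi,b)\le0$ exactly when some convex function lies between $\psi(\cdot/c)$ and $b$.

### 3.2 Three-player Optimizer

Algorithm 1 is the surrogate-based optimizer of [17] with two changes. The model is randomized as in Lemma 1, and the slack player computes a global best response. That response is a search in only $K$ dimensions per group.

Suppose here that $\psi$ is $L$-Lipschitz in the $\ell_1$-norm and that $\|(x,1)\|_2\le B_X$ for all examples. Let $\Theta$ be the set of models with $\|\theta\|_2\le B$, let $\Lambda=[0,L/c]^K$, and let $\Pi$ denote Euclidean projection.

> **Algorithm 1.** Initialize $\theta^1=0$ and $\lambda^{m,1}=0$. For $t=1,\dots,T$:
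>
> 1. For each $m$, choose $\xi^{m,t}\in\operatorname{argmin}_{\xi\in\mathcal C}\{b(\xi)-\langle\lambda^{m,t},\xi\rangle\}$.
> 2. Set $\theta^{t+1}=\Pi_\Theta\big(\theta^t-\eta_\theta\nabla_\theta\,\mathbf E_m\langle\lambda^{m,t},\tilde R^m(\theta^t)\rangle\big)$, using any subgradient.
> 3. For each $m$, set $\lambda^{m,t+1}=\Pi_\Lambda\big(\lambda^{m,t}+\eta_\lambda(cR^m(\mu_{\theta^t})-\xi^{m,t})\big)$.
>
> Return the uniform mixture $\bar\mu$ of $\mu_{\theta^1},\dots,\mu_{\theta^T}$.

**Theorem 1.** *Set $\eta_\theta=cB/(KLB_X\sqrt T)$ and $\eta_\lambda=L/(c^2\sqrt T)$. Then for every admissible $\theta\in\Theta$,*
$$
\mathbf E_m\,\psi(R^m(\bar\mu))\le\mathbf E_m\,b(\tilde R^m(\theta))+\Gamma(\psi,b)+\frac{KL(BB_X+1)}{\sqrt T}.
$$

The proof is in Appendix B.

### 3.3 Matching Lower Bound

The gap in (1) arises when the comparator's surrogate rates vary across groups like $Z$, while the learner obtains $\mathbf EZ/c$ in every group. Our main construction shows that this outcome can be forced on any efficient learner.

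**Theorem 2.** *Let $\alpha=1$ if $c=2$, and let $\alpha\in(0,1]$ be any rational if $c=1$. Fix $\delta>0$ and rational vectors $z^1,\dots,z^I\in\mathbb R_+^K$ with mean $(1+\alpha)p$, where $p\in[0,1]^K$. There is a polynomial-time map from 3-SAT formulas to instances, in which each $D^m_k$ gives mass $p_k$ to the negative label, with the following properties.*

1. *If the formula is satisfiable, there are a model $\theta^*$ and a partition of the groups into $I$ equal parts such that, for every group $m$ in part $i$,*
$$z^i\le\tilde R^m(\theta^*)\le z^i+\delta\mathbf 1 .$$
2. *If the formula is unsatisfiable, then for every stochastic model $\mu$ there are $q_1,\dots,q_M\in[0,1]$ with*
$$\mathbf E_m\big\|R^m(\mu)-q_mp-(1-q_m)(\mathbf 1-p)\big\|_1\le\delta .$$

*The group sizes and the norms of the examples are bounded by a constant, and $\|\theta^*\|_2\le\sqrt M$.*

The proof is in Appendix C. Part 2 says that, in almost every group, $\mu$ has nearly the rates of a classifier that ignores its input and predicts $+1$ with probability $q_m$.

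In the construction, the negative examples of a group are shifted and rescaled copies of its positive examples. A model that reads a single coordinate sees the shift, which determines its hinge rates. We add rare, large noise to every coordinate. The noise has a small first absolute moment, so it barely changes the hinge rates of such a model. It also has a large variance, so it hides the shift from any model that spreads its weight. Label Cover forces the weight to be spread when the formula is unsatisfiable.

**Theorem 3.** *Fix a continuous monotone $\psi$, a continuous $b$, and $\epsilon>0$. Some polynomial-time algorithm for (P1) has excess $\Gamma(\psi,b)+\epsilon$ against $b$. Unless P = NP, none has excess $\Gamma(\psi,b)-\epsilon$.*

The proof is in Appendix D. The upper bound uses a linear program, so it needs no Lipschitz or norm assumption. The hard instances have $BB_X=O(\sqrt M)$, so the lower bound also holds in the regime where Algorithm 1 converges in polynomially many steps.

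**Remark 1 (Which metrics keep the guarantee).** Take $b=\psi$ and assume P ≠ NP. Without an intercept, the excess can be made arbitrarily small if and only if $\psi$ is convex on $\mathcal C$. With an intercept, the condition is $\psi(z/2)\le\operatorname{conv}\psi(z)$ on $[0,1]^K$. For example, a concave function of one rate with $\psi(0)=0$ qualifies if and only if $\psi'(0)\le2\psi(1)$. In all other cases the obstacle is purely computational, since the comparator itself has excess zero.

**Remark 2 (Group-specific thresholds do not help).** Let $c=2$ and fix $r$. Allow the learner $r$ shared weight vectors, a separate intercept for each vector and group, and any group-dependent rule for combining the $r$ signs. Part 2 of Theorem 2 then holds with $r\delta$ in place of $\delta$ (Appendix C). Hence our lower bounds also cover small ensembles and group-wise thresholding [13]. Some sharing is essential, since a separate weight vector for each group would decouple the objective.

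**Remark 3 (Many groups are needed).** One can try every assignment of grid points $\xi^m\in\mathcal C$ to the groups and test $\tilde R^m(\theta)\le\xi^m$ by linear programming. This gives excess $\epsilon$ against $b=\psi$ with $2^{O(M)}$ programs. Theorem 3 shows that, when $\Gamma(\psi,\psi)>\epsilon$, the dependence on $M$ cannot be made polynomial unless P = NP.

## 4 Non-convex Rate Metric Constraints

### 4.1 Case of Monotone $\phi$

The same quantity governs constraint violations, and all the bounds can be attained together.

**Theorem 4.** *Fix $\psi,\phi^1,\dots,\phi^J$ and $\epsilon>0$. On instances of (P2) that have a surrogate-feasible model, a polynomial-time algorithm finds $\mu$ such that, for every surrogate-feasible $\theta$ and every $j$,*
$$
\begin{aligned}
\mathbf E_m\,\psi(R^m(\mu))&\le\mathbf E_m\,\psi(\tilde R^m(\theta))+\Gamma(\psi,\psi)+\epsilon,\\
\mathbf E_m\,\phi^j(R^m(\mu))&\le\gamma_j+\Gamma(\phi^j,\phi^j)+\epsilon .
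\end{aligned}
$$
*Conversely, for each continuous monotone $\phi$ there is a budget $\gamma$ at which it is NP-hard to guarantee $\mathbf E_m\,\phi(R^m(\mu))\le\gamma+\Gamma(\phi,\phi)-\epsilon$ on such instances. This holds with a single constraint and no objective.*

The proof is in Appendix D.

### 4.2 Case of Sum-of-ratios $\phi$

We now require a large average F-measure, which is a sum-of-ratios constraint. This case needs its own analysis, because its rates are class-conditional and the class proportions vary between groups. We treat the family
$$
\frac{\mathrm{TP}}{\mathrm{TP}+a\,\mathrm{FN}+a'\,\mathrm{FP}},
\qquad \tfrac12\le a\le1,\quad a'>0,
$$
with $a$ and $a'$ rational. It contains the F-measure ($a=a'=1/2$) and the Jaccard index ($a=a'=1$).

Take $K=2$, and let $D^m_1$ and $D^m_2$ consist of the positive and negative examples of group $m$. Let $\rho_m$ be $a'$ times the ratio of negative to positive mass in that group. For $0\le u\le1$ and $v\ge0$, define
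$$
F(u,v)=\frac{1-u}{1-u+au+v},
$$
which is non-increasing in both arguments. The metric of interest is
$$
\bar F(\mu)=\mathbf E_m\,F\big(R^m_1(\mu),\ \rho_mR^m_2(\mu)\big).
$$

Write $u_m(\theta)=\tilde R^m_1(\theta)$ and $v_m(\theta)=\rho_m\tilde R^m_2(\theta)$. We call $\theta$ a *$(\tau,s)$-comparator* if $u_m\le1$ and $F(u_m,v_m)\ge\tau$ for all $m$, and $\mathbf E_mF(u_m,v_m)\ge s$.

Our algorithm is a weighted hinge minimization with a cap on each group:
$$
\min_\theta\ \mathbf E_m\big[a\,u_m(\theta)+\tau v_m(\theta)\big]
\quad\text{s.t.}\quad
a\,u_m(\theta)+\tau v_m(\theta)\le1-\tau\quad\forall m.\tag{2}
$$
With one extra variable per example, this is a linear program.

**Theorem 5.** *Fix rationals $0<\tau<s<1$ and $\epsilon>0$.*

1. *Let $c=2$. If a $(\tau,s)$-comparator exists, then (2) is feasible, and every optimal solution $\hat\theta$ satisfies*
$$\bar F(\mu_{\hat\theta})\ge\frac{2\tau}{2\tau+1-s}.$$
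2. *Let $c\in\{1,2\}$. It is NP-hard to distinguish instances that have a $(\tau,s)$-comparator from instances in which every $\mu$ satisfies*
$$\bar F(\mu)\le\frac{c\tau}{c\tau+1-s}+\epsilon .$$
3. *Let $c=1$. If a $(\tau,s)$-comparator exists, a model with $\bar F\ge s-(1-\sqrt\tau)^2-\epsilon$ can be found in polynomial time.*

The proof is in Appendix E.

**Remark 4 (The threshold at half the average).** The value $2\tau/(2\tau+1-s)$ is at least $s$ exactly when $\tau\ge s/2$. For instance, suppose a model with an intercept has average surrogate F-measure $0.8$. If no group is below $0.4$, then (2) attains a true average of $0.8$. If groups may be as low as $0.1$, then (2) attains $0.5$, and attaining $0.51$ is NP-hard.

**Remark 5 (Worst-case loss).** The supremum of $s-c\tau/(c\tau+1-s)$ over $s\in(\tau,1)$ is $(1-\sqrt{c\tau})_+^2$. When $c\tau<1$, it is reached at $s=1+c\tau-\sqrt{c\tau}$. Together with parts 1 and 3, this gives the second row of Table 1.

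Letting $\tau\to0$ in part 2 shows that attaining $\bar F\ge\epsilon$ is NP-hard even when some model has average surrogate F-measure $1-\epsilon$. So, without a further assumption such as a floor on the groups, the sum-of-ratios heuristics of [17] have no non-trivial polynomial-time guarantee of this form unless P = NP.

## 5 Conclusion

We have found how far the true-versus-surrogate guarantee for generalized rate metrics extends beyond convex metrics. For linear models and hinge surrogates, the best worst-case strategy is to convexify the benchmark and randomize the intercept. For the average F-measure, one linear program attains the whole optimal trade-off.

Our lower bounds require weight vectors that are shared across groups. They also use the linear growth of the hinge, so a weaker benchmark such as the squared hinge may behave differently. We have not determined the full trade-off for $a<1/2$, which includes precision, or for the F-measure without an intercept.

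## A Preliminaries

**Online gradient descent** [25]. Suppose a convex domain lies within distance $D$ of the starting point, and the convex losses have subgradients of norm at most $G$. Projected gradient descent with step $D/(G\sqrt T)$ has average regret at most $DG/\sqrt T$.

**Berry–Esseen theorem** [23]. Let $S=\sum_lX_l$ be a sum of independent centered variables, with variance $\varsigma^2>0$. The distribution function of $S/\varsigma$ is uniformly within $\varsigma^{-3}\sum_l\mathbf E|X_l|^3$ of the standard normal one. Hence every interval $\mathcal J$ satisfies
$$
\mathbf P(S\in\mathcal J)\le\frac{|\mathcal J|}{\varsigma}+\frac{2}{\varsigma^3}\sum_l\mathbf E|X_l|^3 .\tag{3}
$$

**Smooth Label Cover.** An instance consists of a regular graph $(V,E)$ and a map $\pi_{ev}:[n]\to[n']$ for each edge $e$ and endpoint $v$. A labeling $\ell:V\to[n]$ satisfies the edge $e=\{v,v'\}$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$.

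We use the following result of [12], in the form of [4, Theorem 2.1]. For all $\zeta,\nu>0$, there are constants $n,n'$, and a constant $\kappa$ depending only on $\zeta$, such that it is NP-hard to distinguish between two cases:

- (YES) some labeling satisfies all edges;
- (NO) every labeling satisfies less than a $\zeta$ fraction of the edges.

This holds for instances with three further properties:

- every fiber $\pi_{ev}^{-1}(j)$ has at most $\kappa$ elements;
- for every $v$ and all $l\ne l'$, at most a $\nu$ fraction of the edges $e$ at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$;
- every set of $\beta|V|$ vertices contains at least $(\beta^2/2)|E|$ edges.

Write a vector $w\in\mathbb R^{V\times[n]}$ as blocks $w_v\in\mathbb R^n$. Let $\mathcal H$ be the subspace defined by
$$
\sum_{l\in\pi_{ev}^{-1}(j)}w_{v,l}=\sum_{l\in\pi_{ev'}^{-1}(j)}w_{v',l}
\qquad\forall e=\{v,v'\}\in E,\ j\in[n'].\tag{4}
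$$
If $\ell$ satisfies all edges, then its indicator vector $w^*_{v,l}=\mathbb I\{\ell(v)=l\}$ lies in $\mathcal H$.

Call a block *$\beta$-peaked* if $\|w_v\|_\infty>\beta\|w_v\|_2$. The next lemma is the decoding argument of [4, 12, 16], in a form that needs no bound on the block norms.

**Lemma 2.** *For every $\beta\in(0,1)$, there are $\zeta,\nu>0$ such that, in the NO case, every $w\in\mathcal H$ has at most $\beta|V|$ blocks that are $\beta$-peaked.*

*Proof.* Set $\zeta=\beta^6/64$, which fixes $\kappa$, and then set $\nu=\beta^6/(1024\kappa^4)$. Suppose the set $V_0$ of peaked blocks has more than $\beta|V|$ elements. For $v\in V_0$, define
$$
L_v=\Big\{l:|w_{v,l}|\ge\tfrac\beta2\|w_v\|_2\Big\}\ \subseteq\
S_v=\Big\{l:|w_{v,l}|\ge\tfrac\beta{4\kappa}\|w_v\|_2\Big\}.
$$
Then $1\le|L_v|\le4/\beta^2$ and $|S_v|\le16\kappa^2/\beta^2$.

Call an edge inside $V_0$ *good* if $\pi_{ev}$ is injective on $S_v$ at both endpoints. At each $v\in V_0$, injectivity fails on at most a fraction $\nu|S_v|^2/2\le\beta^2/8$ of the edges. Summing over vertices excludes at most $(\beta^2/4)|E|$ edges. So at least $(\beta^2/4)|E|$ edges are good.

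Let $e=\{v,v'\}$ be good, with $\|w_v\|_2\ge\|w_{v'}\|_2$. Choose $l$ with $|w_{v,l}|>\beta\|w_v\|_2$, and put $j=\pi_{ev}(l)$. The other members of this fiber lie outside $S_v$. Hence the left side of (4) exceeds $\frac34\beta\|w_v\|_2\ge\frac34\beta\|w_{v'}\|_2$ in absolute value.

On the right side of (4), the indices outside $S_{v'}$ contribute at most $\frac14\beta\|w_{v'}\|_2$ in absolute value. At most one index lies in $S_{v'}$, so it must exist and belong to $L_{v'}$. Thus some pair in $L_v\times L_{v'}$ satisfies $e$.

Now label each $v\in V_0$ independently and uniformly from $L_v$. The expected fraction of satisfied edges is at least $(\beta^2/4)(\beta^4/16)=\zeta$, which contradicts the NO case. ∎

## B Proof of Theorem 1

We follow the regret argument of [17], using (1) in place of convexity. Let $\mathbf E_t$ denote the average over rounds. Put $r^{m,t}=cR^m(\mu_{\theta^t})$ and $\bar\xi^m=\mathbf E_t\,\xi^{m,t}$. Fix an admissible $\theta\in\Theta$.

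Since $\tilde R^m(\theta)\in\mathcal C$, the best response of the slack player satisfies
$$
b(\xi^{m,t})-\langle\lambda^{m,t},\xi^{m,t}\rangle\le b(\tilde R^m(\theta))-\langle\lambda^{m,t},\tilde R^m(\theta)\rangle .
$$
The subgradients of the model player have norm at most $KLB_X/c$. Lemma 1 and the regret bound therefore give
$$
\mathbf E_{m,t}\langle\lambda^{m,t},r^{m,t}\rangle
\le\mathbf E_{m,t}\langle\lambda^{m,t},\tilde R^m(\theta^t)\rangle
\le\mathbf E_{m,t}\langle\lambda^{m,t},\tilde R^m(\theta)\rangle+\frac{KLBB_X}{\sqrt T}.
$$
Averaging the first inequality and adding the second, we get
$$
\mathbf E_{m,t}\big[b(\xi^{m,t})+\langle\lambda^{m,t},r^{m,t}-\xi^{m,t}\rangle\big]
\le\mathbf E_m\,b(\tilde R^m(\theta))+\frac{KLBB_X}{\sqrt T}.\tag{5}
$$

We now bound the left side from below, one group at a time. The multiplier player has $D=L\sqrt K/c$ and $G=c\sqrt K$. Comparing with the best fixed point of $\Lambda$ gives
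$$
\mathbf E_t\langle\lambda^{m,t},r^{m,t}-\xi^{m,t}\rangle\ge L\big\|(R^m(\bar\mu)-\bar\xi^m/c)_+\big\|_1-\frac{KL}{\sqrt T}.
$$
By (1), we have $\mathbf E_t\,b(\xi^{m,t})\ge\psi(\bar\xi^m/c)-\Gamma(\psi,b)$. Since $\psi$ is monotone and Lipschitz,
$$
\psi(\bar\xi^m/c)+L\big\|(R^m(\bar\mu)-\bar\xi^m/c)_+\big\|_1\ge\psi(R^m(\bar\mu)).
$$
Substituting these three bounds into (5) proves the theorem. ∎

## C Proof of Theorem 2

### C.1 Construction

Let $\bar z=(1+\alpha)p$ and $z_{\max}=\max_{i,k}z^i_k$. Choose, in this order, an integer $\sigma\ge1$, an integer $A\ge\sigma$ and a number $\beta\in(0,1)$ such that
$$
\frac{Kz_{\max}}{\alpha\sigma}\le\frac\delta2,\qquad
\frac{\sigma^2}{A}\le\delta,\qquad
K\beta\Big(1+\frac{2A}\sigma\Big)\le\frac\delta2 .\tag{6}
$$
Reduce the formula to smooth Label Cover, with the parameters that Lemma 2 gives for $\beta$. Let $P$ be the orthogonal projection onto $\mathcal H$. It is a rational matrix that can be computed in polynomial time.

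Let $N\in\mathbb R^n$ have independent coordinates. Each takes the values $A$ and $-A$ with probability $\sigma^2/(2A^2)$ apiece, and is $0$ otherwise. Then
$$
\mathbf EN_l=0,\qquad\mathbf E|N_l|=\sigma^2/A,\qquad\mathbf EN_l^2=\sigma^2,\qquad\mathbf E|N_l|^3=\sigma^2A .
$$

Create one group $m=(v,\omega)$ for each $v\in V$ and $\omega\in[I]^n$. When $p_k>0$, define a shift $\Delta^{\omega,k}\in\mathbb R^n$ by
$$
\Delta^{\omega,k}_l=\frac{z_k^{\omega_l}-\bar z_k}{p_k}.
$$
To draw an example from $D^m_k$, first draw $N$. Independently, draw $y=-1$ with probability $p_k$, and $y=+1$ otherwise. Let $x$ vanish outside block $v$, and set
$$
x_v=\begin{cases}\mathbf 1+N&\text{if }y=+1,\\[2pt] \alpha(\mathbf 1+N)+\Delta^{\omega,k}&\text{if }y=-1.\end{cases}
$$
The example is $(Px,y)$.

There are $M=|V|I^n$ groups. Each distribution has at most $2\cdot3^n$ examples, all of constant norm. Since $n$ is a constant, the construction takes polynomial time.

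### C.2 Satisfiable Formulas

Let $\ell$ satisfy all edges, let $w^*$ be its indicator vector, and put $\theta^*=(w^*,0)$. Then $\|\theta^*\|_2=\sqrt{|V|}\le\sqrt M$. Assign group $(v,\omega)$ to part $i=\omega_{\ell(v)}$. These parts have equal size.

Since $w^*\in\mathcal H$, the score of an example is $\langle w^*,Px\rangle=x_{v,\ell(v)}$. A positive example therefore has hinge loss $(-N_{\ell(v)})_+$, whose mean lies in $[0,\delta]$.

A negative example has score $z^i_k/p_k-1+\alpha N_{\ell(v)}$, and so has hinge loss $(z^i_k/p_k+\alpha N_{\ell(v)})_+$. The mean of this loss lies in $[z^i_k/p_k,\ z^i_k/p_k+\delta]$.

Weighting the two cases by $1-p_k$ and $p_k$ proves part 1. If $p_k=0$, then $z^i_k=0$ for all $i$, and only the first case occurs.

### C.3 Unsatisfiable Formulas

First consider a deterministic model $(w,w_0)$. Since $\langle w,Px\rangle=\langle Pw,x\rangle$, we may assume that $w\in\mathcal H$ and work with the unprojected examples.

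Fix a group $m=(v,\omega)$, and define
$$
U=\langle w_v,\mathbf 1+N\rangle+w_0,\qquad q_m=\mathbf P(U\ge0).
$$
A positive example has score $U$, so it is misclassified with probability $1-q_m$.

Now let $p_k>0$, and put $W=\langle w_v,\Delta^{\omega,k}\rangle$. Either $\alpha=1$ or $w_0=0$, so a negative example has score $\alpha U+W$. Couple a positive and a negative example by using the same $N$. Let $d_{m,k}$ be the probability that they receive different predictions, and set $d_{m,k}=0$ if $p_k=0$. Then
$$
\big|R^m_k(w,w_0)-q_mp_k-(1-q_m)(1-p_k)\big|\le p_k\,d_{m,k}.\tag{7}
$$

If $w_v=0$, then $W=0$ and $d_{m,k}=0$. Suppose instead that $w_v$ is non-zero and not $\beta$-peaked. The predictions differ only if $U$ lies between $0$ and $-W/\alpha$. The sum $\langle w_v,N\rangle$ has standard deviation $\sigma\|w_v\|_2$, and
$$
\sum_l\mathbf E|w_{v,l}N_l|^3\le\sigma^2A\,\|w_v\|_\infty\|w_v\|_2^2\le\sigma^2A\beta\,\|w_v\|_2^3 .
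$$
By (3),
$$
d_{m,k}\le\frac{|W|}{\alpha\sigma\|w_v\|_2}+\frac{2A\beta}\sigma .\tag{8}
$$

Next we average over $\omega$. For uniform $\omega$, the variables $z_k^{\omega_l}-\bar z_k$ are independent, centered and at most $z_{\max}$ in absolute value. Hence
$$
\mathbf E_\omega\,p_k|W|\le\big(\mathbf E_\omega(p_kW)^2\big)^{1/2}\le z_{\max}\|w_v\|_2 .
$$
By Lemma 2, at most a $\beta$ fraction of the blocks are peaked, and for these we use $d_{m,k}\le1$. Together with (6), this gives
$$
\mathbf E_m\sum_kp_k\,d_{m,k}\le K\Big(\frac{z_{\max}}{\alpha\sigma}+\frac{2A\beta}\sigma+\beta\Big)\le\delta .\tag{9}
$$
Now (7) and (9) prove part 2 for deterministic models. For a stochastic model, average $q_m$ over $\theta\sim\mu$ and apply the triangle inequality. ∎

**The extension in Remark 2.** The bound (8) does not depend on $w_0$, so (9) also holds with a separate intercept in each group. A rule that combines $r$ signs treats the coupled examples alike unless one of the signs differs. A union bound gives (9) with $r\delta$ on the right, and (7) holds with $q_m$ equal to the probability that the rule predicts $+1$ on a positive example.

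## D Proofs of Theorems 3 and 4

### D.1 Upper Bounds

We treat pairs $(\psi_j,b_j)$ for $j=0,\dots,J$, where $j=0$ is the objective. Theorem 3 is the case $J=0$. For Theorem 4, take $\psi_0=b_0=\psi$ and $\psi_j=b_j=\phi^j$. We may assume that $\epsilon$ is rational.

Choose a finite rational grid $\mathcal G\subset\mathcal C$ that contains the top corner of $\mathcal C$. Make it fine enough that rounding a point up to the grid changes each $b_j$ by at most $\epsilon/4$. Let $\hat b_j$ be a rational table within $\epsilon/4$ of $b_j$ on $\mathcal G$. Neither the grid nor the tables depend on the instance.

Solve the following program over $\theta$ and probability vectors $\pi^{j,m}$ on $\mathcal G$:
$$
\begin{aligned}
\min\quad&\mathbf E_m\sum_z\pi^{0,m}_z\,\hat b_0(z)\\
\text{s.t.}\quad&\tilde R^m(\theta)\le\sum_z\pi^{j,m}_z\,z&&\forall j\ge0,\ \forall m,\\
&\mathbf E_m\sum_z\pi^{j,m}_z\,\hat b_j(z)\le\gamma_j+\epsilon/2&&\forall j\ge1 .
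\end{aligned}
$$
With a variable for each hinge term, this is a linear program of polynomial size.

Let $\theta$ be any surrogate-feasible model. Placing each $\pi^{j,m}$ on the upward rounding of $\tilde R^m(\theta)$ gives a feasible solution of value at most $\mathbf E_m\,b_0(\tilde R^m(\theta))+\epsilon/2$.

Let $(\hat\theta,\pi)$ be optimal. By Lemma 1, monotonicity and (1),
$$
\psi_j(R^m(\mu_{\hat\theta}))\le\psi_j\Big(\frac1c\sum_z\pi^{j,m}_zz\Big)\le\sum_z\pi^{j,m}_z\,\hat b_j(z)+\Gamma(\psi_j,b_j)+\frac\epsilon4 .
$$
Averaging over $m$ shows that $\mu_{\hat\theta}$ satisfies both upper bounds.

### D.2 Lower Bounds

Write $\Gamma=\Gamma(\psi,b)$. By (1) and continuity, there is a list of rational points $z^1,\dots,z^I$ in the interior of $\mathcal C$, possibly with repetitions, such that
$$
\psi(\bar z/c)-\bar b>\Gamma-\frac\epsilon8,
\qquad\text{where }\ \bar z=\frac1I\sum_iz^i,\quad\bar b=\frac1I\sum_ib(z^i).
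$$
Put $p=\bar z/(1+\alpha)$. If $c=2$, then $\alpha=1$ and $p=\bar z/c$. If $c=1$, choose $\alpha$ small enough that $\psi(p)\ge\psi(\bar z)-\epsilon/8$. In both cases $p\le\frac12\mathbf 1$.

Fix a rational $\gamma\in(\bar b,\bar b+\epsilon/8)$, and apply Theorem 2 with $\delta$ sufficiently small.

**Satisfiable formulas.** Each $\tilde R^m(\theta^*)$ is within $\delta$ of the corresponding interior point $z^i$ in every coordinate. So $\theta^*$ is admissible, and $\mathbf E_m\,b(\tilde R^m(\theta^*))\le\gamma$.

**Unsatisfiable formulas.** Fix any $\mu$. By Markov's inequality, in all but a $\sqrt\delta$ fraction of the groups, $R^m(\mu)$ is within $\ell_1$-distance $\sqrt\delta$ of $q_mp+(1-q_m)(\mathbf 1-p)$. This vector is at least $p$, because $p\le\frac12\mathbf 1$. Since $\psi$ is monotone, bounded and uniformly continuous,
$$
\mathbf E_m\,\psi(R^m(\mu))\ge\psi(p)-\frac\epsilon8\ge\gamma+\Gamma-\frac\epsilon2 .
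$$

On a satisfiable formula, an algorithm with excess $\Gamma-\epsilon$ returns a model of value at most $\gamma+\Gamma-\epsilon$. The rates of its output can be computed exactly, and $\psi$ can be evaluated to within $\epsilon/8$ from a fixed finite table. Running the algorithm for its allotted time and checking its output therefore decides 3-SAT. This completes the proof of Theorem 3.

Taking $\psi=b=\phi$ and using $\gamma$ as the budget gives the converse in Theorem 4. ∎

## E Proof of Theorem 5

For $0\le u\le1$, put $r=1-(1-a)u\in[a,1]$, so that $F(u,v)=(1-u)/(r+v)$. Splitting $1-F(u,v)$ at $F(u,0)$ gives the identity
$$
1-F(u,v)=h(u)+\frac{v\,F(u,v)}{r},\qquad\text{where }h(u)=\frac{au}{1-(1-a)u}.\tag{10}
$$
Since $r\le1$, it follows that
$$
F(u,v)\ge\tau\quad\Longrightarrow\quad au+\tau v\ \le\ h(u)+\tau v\ \le\ 1-F(u,v).\tag{11}
$$

**Part 1.** By (11), a $(\tau,s)$-comparator is feasible for (2) and has value at most $1-s$.

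Let $u_m,v_m$ now denote the surrogate values of $\hat\theta$, and put $g_m=au_m+\tau v_m$. Then $g_m\le1-\tau$ and $\mathbf E_mg_m\le1-s$. Since $a\ge1/2$, we have $u_m<2$ and
$$
(2-u_m)\,g_m-2\tau(au_m+v_m)=u_m\big(2a(1-\tau)-g_m\big)\ge0 .
$$
By Lemma 1, the true metric of $\mu_{\hat\theta}$ in group $m$ is therefore at least
$$
F\Big(\frac{u_m}2,\frac{v_m}2\Big)=\Big(1+\frac{au_m+v_m}{2-u_m}\Big)^{-1}\ge\frac{2\tau}{2\tau+g_m}.
$$
The right side is convex and decreasing in $g_m$, so Jensen's inequality gives $\bar F(\mu_{\hat\theta})\ge2\tau/(2\tau+1-s)$.

**Part 2.** Choose rationals $\tau'\in(\tau,s)$ and $s'\in(s,1)$, and a value $\alpha$ allowed by Theorem 2. Put
$$
\chi=\frac{1-s'}{1-\tau'}\in(0,1),\qquad\rho=\frac{1-s'}{(1+\alpha)\tau'}.
$$
Form a list in which a $\chi$ fraction of the entries equal $(0,(1+\alpha)/\chi)$ and the rest equal $(0,0)$. Its mean is $(1+\alpha)p$ with $p=(0,1)$.

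Apply Theorem 2 to this list. Every $D^m_1$ then has only positive labels, and every $D^m_2$ has only negative labels. Choose the class proportions so that $\rho_m=\rho$ in every group.

Suppose the formula is satisfiable. As $\delta\to0$, the surrogate metric of $\theta^*$ tends to
$$
F\big(0,\ \rho(1+\alpha)/\chi\big)=F\big(0,\ (1-\tau')/\tau'\big)=\tau'
$$
on a $\chi$ fraction of the groups, and to $F(0,0)=1$ on the rest. The convergence is uniform over groups, and the limiting average is $1-\chi(1-\tau')=s'$. So $\theta^*$ is a $(\tau,s)$-comparator for small $\delta$.

Suppose the formula is unsatisfiable. For every $\mu$, the vectors $R^m(\mu)$ are on average within $\delta$ of vectors $(1-q_m,q_m)$. For each $q\in[0,1]$,
$$
F(1-q,\rho q)=\frac{q}{q+a(1-q)+\rho q}\le\frac1{1+\rho}=\frac{(1+\alpha)\tau'}{(1+\alpha)\tau'+1-s'}.
$$
The function $F$ is bounded and uniformly continuous on $[0,1]\times[0,\rho]$. As in Appendix D.2, it follows that $\bar F(\mu)\le1/(1+\rho)+\epsilon/2$ for small $\delta$.

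To finish, first choose $(\tau',s',1+\alpha)$ close enough to $(\tau,s,c)$ that $1/(1+\rho)\le c\tau/(c\tau+1-s)+\epsilon/2$, and then choose $\delta$.

**Part 3.** The function $h$ is convex and increasing on $[0,1]$. Minimize $\mathbf E_m[h(u_m(\theta))+\tau v_m(\theta)]$ subject to $u_m(\theta)\le1$ for all $m$. Replacing $h$ by a fine piecewise-linear interpolant gives a linear program that solves this problem to within $\epsilon$. By (11), its solution $\hat\theta$ has value at most $1-s+\epsilon$.

Since $a\ge1/2$, we have $r\ge r^2\ge1-2(1-a)u\ge1-u$. Hence $r(r+v)\ge(1-u)(1+v)$, which is the same as $F(u,v)/r\le1/(1+v)$. The inequality of arithmetic and geometric means gives
$$
\frac v{1+v}-\tau v=1+\tau-\frac1{1+v}-\tau(1+v)\le(1-\sqrt\tau)^2 .
$$
Substituting both bounds into (10), we obtain
$$
1-F(u,v)\le h(u)+\tau v+(1-\sqrt\tau)^2 .
$$
Apply this to the surrogate values of $\hat\theta$ and average over the groups. The true rates are at most the surrogate rates, so $\bar F(\hat\theta)\ge s-(1-\sqrt\tau)^2-\epsilon$. ∎
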